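\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hC}{\widehat{C}_T}
\newcommand{\be}{\mathbf{e}}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A short proof of the sharp oracle inequality\\
for the sparse drift of an Ornstein-Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ga\"iffas and Matulewicz established a sharp oracle inequality for the Lasso
estimator of a row-sparse Ornstein-Uhlenbeck drift. We give a short,
self-contained proof with the same constants, penalty and observation length.
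The empirical covariance is tested only on the finitely many sums of
$\max(s,2)$ signed coordinate vectors, where $s$ is the row-sparsity. One
second-moment identity then gives the Restricted Eigenvalue property. No
covering argument, convex-hull comparison or peeling is needed.
\end{abstract}

\section{Introduction}

A multivariate Ornstein-Uhlenbeck process models a system whose components
interact linearly under Gaussian noise, such as the reserves of banks that lend
to one another. If each component is influenced by few others, the rows of the
drift matrix are sparse, and it is natural to estimate them by
$\ell^1$-penalized maximum likelihood. The main theorem of Ga\"iffas and
Matulewicz \cite[Theorem~1]{GM} is an oracle inequality with leading constant
one for this estimator. In dimension $d$, with $s$ non-zero entries per row, it
applies once the observation length is of order $s\log(ed/s)$.

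The difficult step is to pass from concentration of the empirical covariance in
one fixed direction to a lower bound in all approximately sparse directions.
This note reduces that step to a union bound over an explicit set of integer
vectors, followed by the expansion of a square.

\subsection{Related work}

In \cite{GM} this step rests on three lemmas from the supplement to \cite{BM};
see also \cite{LW}. One compares a cone with the convex hull of the $s$-sparse
unit vectors. Another passes from this hull to the $2s$-sparse vectors. The last
covers each sparse sphere by a net and absorbs the approximation error. The noise
is handled separately, by peeling over the values of a quadratic variation.

Cio\l{}ek, Marushkevych and Podolskij \cite{CMP} proved the concentration
assumption of \cite{GM} for diagonalizable stable drifts by Malliavin calculus.
They also saw that peeling can be avoided once the diagonal of the empirical
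covariance is controlled, and we borrow this idea in
Section~\ref{ss:deviation}. Their Restricted Eigenvalue bound still relies on
coverings, as does the recent one of Marushkevych and Wallbrink \cite{MW} for
fractional noise. Dexheimer and Strauch \cite{DS} reach the optimal logarithmic
factor by generic chaining. They control the empirical covariance in operator
norm, so their sufficient observation length grows at least linearly in $d$.

Our tool is Maurey's empirical method \cite{Pis}, and the identity behind
Lemma~\ref{l:sampling} is known. Oliveira \cite[Lemma~5.1]{Oli} and Lecu\'e and
Mendelson \cite[Lemma~2.7]{LeM} use it to extend a lower bound that holds for
\emph{all} sparse vectors. They obtain that bound first, by PAC-Bayesian and
VC-dimension arguments respectively. In optimization, the same identity shows
that a quadratic form on a simplex is nearly minimized on a grid; see \cite{Nes}
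and \cite[Section~2]{dKLS}, which reprove a result of \cite{BdK}. Our
observation is that the grid is small enough for a direct union bound, so that no
uniform estimate over sparse vectors is required. The deterministic part of our
proof is the standard subgradient argument \cite{KLT,GM}, written for one row.

\subsection{The model, main assumptions and tools}

Let $W$ be a standard Brownian motion in $\R^d$. We observe on $[0,T]$ the
solution of
\[
dX_t=-A_0X_t\,dt+dW_t ,
\]
with $X_0$ independent of $W$, under the following assumptions.
\begin{description}
\item[(H1)] Every eigenvalue of $A_0$ has positive real part.
\item[(H2)] $X_0\sim\mathcal N(0,C_\infty)$, where
$C_\infty=\int_0^\infty e^{-A_0t}e^{-A_0^\top t}\,dt$.
\end{description}
Thus $X$ is a centered stationary Gaussian process, and $C_\infty$ is positive
definite. Put
\[
\hC=\frac1T\int_0^TX_tX_t^\top dt,\qquad
\Delta=\hC-C_\infty,\qquad
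\varepsilon_T^{ij}=\frac1T\int_0^TX_t^j\,dW_t^i,\qquad
q(u)=u^\top\hC u .
\]
Substituting the equation for $dX_t$ splits the negative log-likelihood along
the rows $A^{i,\bullet}$ of $A$:
\begin{align}
\mathcal L_T(A)&:=\frac1T\int_0^T(AX_t)^\top dX_t
 +\frac1{2T}\int_0^T\|AX_t\|_2^2\,dt\notag\\
&=\sum_{i=1}^d\Big(\langle A^{i,\bullet},\varepsilon_T^{i,\bullet}\rangle
 +\tfrac12q(A^{i,\bullet}-A_0^{i,\bullet})-\tfrac12q(A_0^{i,\bullet})\Big).
\label{eq:rows}
\end{align}

\paragraph{Notation.}
The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are entrywise, and
$\|\cdot\|_{\rm op}$ is the operator norm. We write $\be_1,\dots,\be_d$ for the
canonical basis and $u_S$ for the restriction of $u$ to a set $S$ of indices. A
matrix is row-$s$-sparse if each row has at most $s$ non-zero entries. Finally,
\[
\|AX\|_{L^2}^2:=\frac1T\int_0^T\|AX_t\|_2^2\,dt=\sum_{i=1}^dq(A^{i,\bullet}).
\]

\subsection{Main results and organization of the paper}

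Section~\ref{s:bounds} states the oracle inequality (Theorem~\ref{th:main}) and
the Restricted Eigenvalue property (Theorem~\ref{th:RE}).
Section~\ref{s:conclusion} concludes, and Section~\ref{s:proofs} contains the
proofs. The simplification is in Section~\ref{ss:RE}.

\section{Non-asymptotic error bounds for Lasso}
\label{s:bounds}

For $\lambda>0$, the Lasso estimator is
\[
\hA_\lambda=\operatorname*{arg\,min}_{A\in\R^{d\times d}}\
\mathcal L_T(A)+\lambda\|A\|_1 .
\]
It is well defined because $\hC$ is almost surely positive definite: a path with
quadratic variation $T I$ lies in no hyperplane. Fix an integer $1\le s\le d$.
The remaining assumptions of \cite{GM} are these.
\begin{description}
\item[(H3)] $A_0$ is row-$s$-sparse.
\item[(H4)] There is a non-decreasing $H:(0,\infty)\to(0,\infty)$ such that
\[
\Pb\big[\,|u^\top\Delta u|\ge r\,\big]\le2e^{-TH(r)}
\qquad\text{for all } r>0 \text{ and } \|u\|_2\le1 .
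\]
\end{description}
Let $\kappa>0$ be such that $2\kappa^2$ is the smallest eigenvalue of
$C_\infty$. For $c_0>0$ and $\epsilon_0\in(0,1)$, set
\begin{equation}\label{eq:T0}
R=\frac{\kappa^2}{9(c_0+2)^2},\qquad
T_0=\frac1{H(R)}\Big(s\log\Big(21d\wedge\frac{21ed}s\Big)
 +\log\frac4{\epsilon_0}\Big).
\end{equation}

\begin{theo}[{\cite[Theorem 1]{GM}}]\label{th:main}
Assume (H1)--(H4). Let $\gamma>1$, $0\le\tau<\gamma-1$, $\epsilon_0\in(0,1)$ and
$c_0=\frac{\gamma+\tau+1}{\gamma-\tau-1}$. Let $\hat\delta_T$ be the vector of
diagonal entries of $\hC$, and let $\hA=\hA_{\lambda_T}$ with
\[
\lambda_T=\gamma\sqrt{\frac{4e\|\hat\delta_T\|_\infty}T
\Big(\frac12\log\frac{2\pi^2d^2}{3\epsilon_0}
+\log\big(2+\|\log(T\hat\delta_T)\|_\infty\big)\Big)},
\]
the logarithm of a vector being taken entrywise. If $T\ge T_0$, then with
probability at least $1-\epsilon_0$, simultaneously for all row-$s$-sparse
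matrices $A$,
\begin{equation}\label{eq:oracle}
\frac{2\tau\lambda_T}\gamma\|\hA-A\|_1+\|(\hA-A_0)X\|_{L^2}^2
\le\|(A-A_0)X\|_{L^2}^2
+\Big(\frac{1+\gamma+\tau}{\gamma\kappa}\Big)^2\lambda_T^2\,ds .
\end{equation}
\end{theo}

The proof occupies Sections~\ref{ss:main}--\ref{ss:deviation}. It does not use
(H3), whose role is to allow the choice $A=A_0$. Its only requirement on the
penalty is
\begin{equation}\label{eq:lambda}
\lambda_T\ge\gamma\sqrt{\frac{2e\|\hat\delta_T\|_\infty}T
\log\frac{4d^2}{\epsilon_0}},
\end{equation}
which holds because $2\pi^2/3\ge4$. So the iterated logarithm can be dropped, in
agreement with \cite{CMP}. The main ingredient is the following statement.

\begin{theo}\label{th:RE}
Assume (H1), (H2) and (H4). Let $c_0>0$, $\epsilon_0\in(0,1)$ and $T\ge T_0$.
There is an event $\cE$ of probability at least $1-\epsilon_0/2$ on which
$\max_j|\Delta^{jj}|\le R$ and
\begin{equation}\label{eq:RE}
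q(u)\ge\kappa^2\|u\|_2^2\qquad\text{whenever}\quad
\|u\|_1\le(1+c_0)\sqrt s\,\|u\|_2 .
\end{equation}
\end{theo}

By the Cauchy-Schwarz inequality, this contains the Restricted Eigenvalue
property of \cite[Theorem~3]{GM}.

\begin{remark}
In \cite[Section~6.4]{GM} the cone is reduced to $2s$-sparse vectors, but the
union bound that follows is the one for $s$-sparse vectors. As written, that
argument justifies $T_0$ with $2s$ in place of $s$. We prove the theorems with
the smaller, stated value \eqref{eq:T0}. This is the only reason why the case
$s=1$ needs a separate paragraph in Section~\ref{ss:RE}.
\end{remark}

Assumption (H4) is now known to be automatic; see
\cite[Proposition~3.2]{CMP} and, for a process started at zero,
\cite[Theorem~3.1]{MW}. This fact is not needed for Theorem~\ref{th:main}. We
record it, with an elementary proof in Section~\ref{ss:H4}, so that the
unconditional result can be read in one place.

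\begin{prop}\label{p:H4}
Under (H1) and (H2), Assumption (H4) holds with $H(r)=\frac{r^2}{8L(K+r)}$,
where $K=\|C_\infty\|_{\rm op}$ and
$L=2\int_0^\infty\|e^{-A_0t}C_\infty\|_{\rm op}\,dt<\infty$.
\end{prop}

\section{Conclusion}
\label{s:conclusion}

The oracle inequality follows from two finite union bounds, one over integer test
vectors and one over the entries of the noise. For $s\ge2$, the proof of
Theorem~\ref{th:RE} uses nothing about $\Delta$ except its symmetry and (H4). It
therefore applies to any Gram matrix that concentrates in fixed directions around
a positive definite matrix, for instance that of a stable Gaussian vector
autoregression.

\section{Proofs}
\label{s:proofs}

\subsection{Proof of Theorem \ref{th:main} (Lasso error bound)}
\label{ss:main}

Put $\mu=\lambda_T/\gamma$. By Theorem~\ref{th:RE} and Lemma~\ref{l:noise},
both proved below, with probability at least $1-\epsilon_0$ we have
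\eqref{eq:RE} and $\|\varepsilon_T\|_\infty\le\mu$. We work on this event.

Let $A$ be row-$s$-sparse and let $\hat a,a,a_0,\varepsilon$ be the $i$-th rows
of $\hA,A,A_0,\varepsilon_T$. Put $u=\hat a-a$ and let $S$ be the support of $a$.
By \eqref{eq:rows}, the vector $-\varepsilon-\hC(\hat a-a_0)$ is a subgradient of
$\gamma\mu\|\cdot\|_1$ at $\hat a$. Hence
\[
u^\top\hC(\hat a-a_0)
\le-u^\top\varepsilon+\gamma\mu\big(\|a\|_1-\|\hat a\|_1\big)
\le\mu\|u\|_1+\gamma\mu\big(\|u_S\|_1-\|u_{S^c}\|_1\big).
\]
Twice the left side equals $q(\hat a-a_0)-q(a-a_0)+q(u)$. Therefore
\begin{equation}\label{eq:row}
2\tau\mu\|u\|_1+q(\hat a-a_0)-q(a-a_0)
\le2\mu(1+\gamma+\tau)\Big(\|u_S\|_1-\frac{\|u_{S^c}\|_1}{c_0}\Big)-q(u).
\end{equation}
If $\|u_{S^c}\|_1\ge c_0\|u_S\|_1$, the right side is at most $0$. Otherwise
$\|u\|_1\le(1+c_0)\|u_S\|_1\le(1+c_0)\sqrt s\|u\|_2$, and by \eqref{eq:RE} the
right side is at most
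\[
2\mu(1+\gamma+\tau)\sqrt s\,\|u\|_2-\kappa^2\|u\|_2^2
\le\frac{(1+\gamma+\tau)^2\mu^2s}{\kappa^2}.
\]
Summing \eqref{eq:row} over the $d$ rows gives \eqref{eq:oracle}. \qed

\subsection{Proof of Theorem \ref{th:RE} (Restricted Eigenvalue property)}
\label{ss:RE}

Let $V_m$ be the set of sums of $m$ vectors from $\{\pm\be_1,\dots,\pm\be_d\}$,
with repetitions allowed.

\begin{lemma}\label{l:sampling}
Let $m\ge2$ and let $B$ be a symmetric matrix with $v^\top Bv\ge0$ for all
$v\in V_m$. Then
\[
u^\top Bu\ge-\frac{\|u\|_1^2}{m-1}\max_jB^{jj}\qquad\text{for all }u\in\R^d .
\]
\end{lemma}

\begin{proof}
We may assume $\|u\|_1=1$. Let $\xi_1,\dots,\xi_m$ be independent, each equal to
$\operatorname{sign}(u_j)\be_j$ with probability $|u_j|$. They have mean $u$, and
their sum $v$ lies in $V_m$. So
\[
0\le\E[v^\top Bv]=m(m-1)\,u^\top Bu+m\sum_j|u_j|B^{jj}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:RE}]
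Take $m=\max(s,2)$ and
\[
\cE=\Big\{\max_j|\Delta^{jj}|\le R\Big\}\cap
\Big\{v^\top\Delta v\ge-3R\|v\|_2^2\ \text{ for all }v\in V_m\Big\}.
\]
On $\cE$, Lemma~\ref{l:sampling} applies to $B=\Delta+3RI$, whose diagonal
entries are at most $4R$. As $m-1\ge s/2$,
\[
q(u)=u^\top C_\infty u-3R\|u\|_2^2+u^\top Bu
\ge(2\kappa^2-3R)\|u\|_2^2-\frac{8R}s\|u\|_1^2 .
\]
This gives \eqref{eq:RE}, because $3R+8(1+c_0)^2R\le9(c_0+2)^2R=\kappa^2$.

It remains to bound $\Pb[\cE^c]$. By (H4) and $T\ge T_0$, each unit vector $w$
satisfies
\begin{equation}\label{eq:p}
\Pb\big[\,|w^\top\Delta w|\ge R\,\big]\le
p:=\frac{\epsilon_0}2\Big(\frac s{21d}\Big)^s .
\end{equation}

\emph{The case $s\ge2$.} Since $s\be_j\in V_s$, the event $\cE$ can fail only if
$|v^\top\Delta v|>R\|v\|_2^2$ for some non-zero $v\in V_s$. Counting multisets of
size $s$,
\[
\Pb[\cE^c]\le|V_s|\,p\le\binom{2d+s-1}sp\le\frac{(3d)^s}{s!}\,p
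\le\Big(\frac{3ed}s\Big)^sp\le\frac{\epsilon_0}2 .
\]

\emph{The case $s=1$.} Now $|V_2|\le4d^2$, so we need a tail of order $p^2$. A
centered Gaussian measure $\nu$ on a separable Hilbert space is log-concave
\cite{Bor}: $\nu(D)\nu(D')\le\nu(D'')^2$ for Borel sets with
$\frac12(D+D')\subset D''$. For a unit vector $w$, the variable $w^\top\Delta w$
is a continuous convex function of the Gaussian path $w^\top X\in L^2[0,T]$.
Applying log-concavity to its sublevel sets at $-3R$, $R$ and $-R$ gives
\[
\Pb[w^\top\Delta w\le-3R]\ \Pb[w^\top\Delta w\le R]
\le\Pb[w^\top\Delta w\le-R]^2 .
\]
By \eqref{eq:p}, it follows that
$\Pb[w^\top\Delta w\le-3R]\le p^2/(1-p)\le2p^2$. Since $dp=\epsilon_0/42$, we
conclude that $\Pb[\cE^c]\le dp+8d^2p^2\le\epsilon_0/2$.
\end{proof}

\subsection{Deviation bound}
\label{ss:deviation}

\begin{lemma}\label{l:noise}
In the setting of Theorem~\ref{th:main}, the event $\cE$ of Theorem~\ref{th:RE}
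satisfies
\[
\Pb\big[\cE\cap\{\|\varepsilon_T\|_\infty>\lambda_T/\gamma\}\big]
\le\epsilon_0/2 .
\]
\end{lemma}

\begin{proof}
Put $b=R+\max_jC_\infty^{jj}$ and $x=\sqrt{2bT^{-1}\log(4d^2/\epsilon_0)}$. Since
$b\ge2\kappa^2\ge72R$, on $\cE$ we have
$b/e\le b-2R\le\|\hat\delta_T\|_\infty\le b$. In particular
$x\le\lambda_T/\gamma$ on $\cE$, by \eqref{eq:lambda}.

For $\theta=\pm x/b$, the variable
$\exp\big(\theta T\varepsilon_T^{ij}-\tfrac12\theta^2T\hC^{jj}\big)$ is the value
at time $T$ of the stochastic exponential of $\theta\int X^j\,dW^i$, so its mean
is at most $1$. On $\cE\cap\{\pm\varepsilon_T^{ij}>x\}$ it exceeds
$\exp(Tx^2/(2b))=4d^2/\epsilon_0$. By Markov's inequality, each of these $2d^2$
events has probability at most $\epsilon_0/(4d^2)$, and the lemma follows by
summing.
\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\subsection{Proof of Proposition \ref{p:H4} (validity of Assumption (H4))}
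\label{ss:H4}

This is the usual Chernoff bound for a weighted chi-square variable \cite{LaM};
compare \cite{BM} in discrete time. Let $\|u\|_2\le1$. The process $u^\top X$ has
covariance function $\rho(t)=u^\top e^{-A_0|t|}C_\infty u$. Its covariance
operator on $L^2([0,T],dt/T)$ has trace $\rho(0)\le K$ and, by Young's
inequality, norm at most $T^{-1}\int_\R|\rho|\le L/T$. The Karhunen-Lo\`eve
expansion therefore gives
\[
u^\top\Delta u=\sum_k\ell_k(g_k^2-1),\qquad
0\le\ell_k\le L/T,\qquad\sum_k\ell_k\le K,
\]
with independent standard normal $g_k$. For $|y|\le1/4$ we have
$\log\E e^{y(g_k^2-1)}=-y-\frac12\log(1-2y)\le2y^2$. Take
$\theta=\frac{Tr}{4L(K+r)}$, so that $\theta\ell_k\le1/4$. Then
\[
\Pb[\pm u^\top\Delta u\ge r]\le\exp\big(-\theta r+2\theta^2KL/T\big)
\le e^{-\theta r/2}=e^{-TH(r)} .
\]
Adding the two tails proves the proposition. \qed

\end{document}
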